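\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Tight Bounds on the Approximability of No-Clash Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The no-clash teaching dimension $\NCTD(\cC)$ is the least number of examples with which every concept of a class $\cC$ can be taught without collusion, and $\NCTD^+(\cC)$ is its counterpart for positive examples. Kirkpatrick, Simon and Zilles proved that, for each fixed $k\ge1$, it is NP-hard to decide whether either parameter equals $k$.

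This paper determines how well the two parameters can be approximated. For each fixed $k\ge 1$, classes with $\NCTD=\NCTD^+=k$ cannot be told in polynomial time from classes with $\NCTD>\frac1{1000}\log_2|\cC|$, unless $\mathrm{NP}=\mathrm{ZPP}$. The gap is optimal up to the constant, because $\log_2|\cC|$ examples always suffice. Every constant gap is NP-hard under deterministic reductions.

For positive examples we also find the exact leading constant: $\NCTD^+$ can be approximated in polynomial time within a factor of $\ln|\cC|+3$, and for every $\eps>0$ it is NP-hard to approximate within a factor of $(1-\eps)\ln|\cC|$.
\end{abstract}

\section{Introduction}

In machine teaching, a learner identifies a target concept from examples selected by a helpful teacher. A meaningful model must prevent the two from using the examples as an arbitrary code. The usual safeguard, due to \citet{GM96}, requires that a learner who has identified the target keeps its answer when further correct examples arrive. \citet{KSZ19} showed that a teacher can meet this requirement exactly when it is \emph{non-clashing}: no two concepts are each consistent with the examples chosen for the other (see also \citealp{FKSSZ23}). The resulting parameter $\NCTD(\cC)$ is therefore the smallest teaching complexity that any collusion-free model can achieve on the class $\cC$. If only positive examples are allowed, one obtains $\NCTD^+(\cC)$.

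Much of the later work concerns the relation between $\NCTD$ and the VC-dimension, where a quadratic separation was recently announced \citep{BCIM26}. The other main line of work is computational. \citet{KSZ19} proved that deciding $\NCTD(\cC)=k$, or $\NCTD^+(\cC)=k$, is NP-hard for every fixed $k\ge1$. Hardness was subsequently established for balls in graphs \citep{CCMR24,GKMR25} and for closed neighborhoods in planar graphs \citep{KK26}. \citet{BKM26} obtained exponential lower bounds on the running time of exact algorithms under the Exponential Time Hypothesis. None of these results excludes an efficient algorithm that comes within a factor of two of the optimum, and \citet{GKMR25} list approximation algorithms as a direction for future work.

We show that an efficient algorithm must lose a logarithmic factor, and that it need not lose more. Write $m=|\cC|$, and let $\log$ denote the binary logarithm.

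(1) For each fixed $k\ge 1$, no polynomial-time algorithm separates classes with $\NCTD=\NCTD^+=k$ from classes with $\NCTD>\frac1{1000}\log m$, unless $\mathrm{NP}=\mathrm{ZPP}$ (Theorem~\ref{thm:main}). Simple halving teaches every class with $\log m$ examples. So even the promise that one positive example per concept suffices lets an efficient teacher improve on halving by at most a constant factor.

(2) For all fixed $s\ge k\ge1$, it is NP-hard to separate classes with $\NCTD=\NCTD^+=k$ from classes with $\NCTD>s$ (also Theorem~\ref{thm:main}). This contains the hardness results of \citet{KSZ19} for all $k$ and both parameters. It excludes every constant approximation factor assuming only $\mathrm{P}\ne\mathrm{NP}$.

(3) Both parameters can be approximated in polynomial time within a factor of $\ln m+3$ (Theorem~\ref{thm:lp}). For $\NCTD^+$, a factor of $(1-\eps)\ln m$ is NP-hard (Theorem~\ref{thm:positive}).

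To see the idea behind (1), consider the three concepts $\{1,2\}$, $\{2,3\}$, $\{3,1\}$ and let them own the instances $1$, $2$, $3$, respectively. Of any two concepts, one lacks the instance owned by the other, so each can be taught by its own instance. Every tournament gives rise to such a class; \citet{Simon23} used random tournaments in this way to separate $\NCTD$ from the recursive teaching dimension. We replace each owned instance by a block of instances, in which the one that works is determined by a solution of a hard constraint system. The difficulty is that a concept may also be taught with examples, of either label, from blocks owned by other concepts. We show that a small constant times $\log m$ such examples do not suffice. The main tool is a rank argument over $\F_2$, which bounds the probability of a clash between two random concepts by a quantity that does not depend on the size of the domain.

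In summary, the best approximation factor achievable in polynomial time is $\Theta(\log m)$ for $\NCTD$, unless $\mathrm{NP}=\mathrm{ZPP}$, and it is $(1\pm o(1))\ln m$ for $\NCTD^+$, unless $\mathrm{P}=\mathrm{NP}$.

\section{Preliminaries}

A concept class $\cC$ is a non-empty family of subsets of a finite domain $\cX$. It is given to an algorithm as an incidence matrix. We identify a concept with its indicator function. A \emph{sample} is a set of examples $(x,l)\in\cX\times\{0,1\}$ in which no instance $x$ occurs with both labels. It is \emph{consistent} with $C$ if $C(x)=l$ for each of its examples, and \emph{positive} if all its labels are $1$.

\begin{definition}[\citealp{KSZ19}]
A \emph{teacher mapping} $T$ assigns to each $C\in\cC$ a sample $T(C)$ consistent with $C$. Its \emph{order} is $\max_C|T(C)|$. Distinct concepts $C,C'$ \emph{clash} if $T(C)$ is consistent with $C'$ and $T(C')$ is consistent with $C$. The least order of a teacher mapping without clashes is $\NCTD(\cC)$. The least order of such a mapping that uses only positive samples is $\NCTD^+(\cC)$.
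\end{definition}

Clearly $\NCTD\le\NCTD^+$. Neither parameter increases on passing to a subclass, and neither changes when instances on which all concepts agree are removed. We call a non-clashing teacher mapping a \emph{unit mapping} if it assigns a single positive example to every concept. A class with at least two concepts and a unit mapping has $\NCTD=\NCTD^+=1$.

Our lower bounds start from the following constraint systems.

\begin{definition}
A \emph{projection game} $G$ consists of a bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a partial map $\pi_{uv}$ from $\Sigma$ to $\Sigma$ for each $(u,v)\in E$. It is \emph{satisfiable} if some labelling $\lambda:U\cup V\to\Sigma$ has $\pi_{uv}(\lambda(u))=\lambda(v)$ for all $(u,v)\in E$.

Two lists $L,L'\subseteq\Sigma$ \emph{violate} the pair $(u,v)$ if $(u,v)\in E$ and $\pi_{uv}(L)\cap L'=\emptyset$. The game is \emph{$t$-unsatisfiable} if, whenever each vertex $w$ is given a list $L_w$ of at most $t$ letters, there is an edge $(u,v)$ that is violated by $L_u,L_v$.
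\end{definition}

A label cover instance is a projection game in which parallel edges are permitted. Its \emph{value} is the largest fraction of edges satisfied by one labelling. We use two results of \citet{DS14}, which build on work of \citet{Feige98}, \citet{MR10} and \citet{Mos15}.

\begin{theorem}[\citealp{DS14}, Corollaries 1.4 and 1.5]\label{thm:ds}
(a) For every constant $\gamma>0$, given a label cover instance of size $N$ with alphabet size at most $N$, it is NP-hard to decide whether its value is $1$ or at most $(\log N)^{-\gamma}$.

(b) For every $\alpha>0$, it is NP-hard to approximate Set Cover within a factor of $(1-\alpha)\ln N$, where $N$ is the size of the instance.
\end{theorem}

The passage from values to lists is standard; compare \citet{BK22}.

\begin{proposition}\label{prop:games}
Given a projection game with $|U|=|V|=|\Sigma|=2^t$, it is NP-hard to decide whether it is satisfiable or $t$-unsatisfiable.
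\end{proposition}

\begin{proof}
Take an instance of size $N$ from Theorem~\ref{thm:ds}(a) with $\gamma=3$, and put $t=\lceil\log N\rceil+1$. Merge parallel edges, setting $\pi_{uv}(a)=b$ if all of them map $a$ to $b$. Add isolated vertices, and letters that occur in no constraint, until $|U|=|V|=|\Sigma|=2^t$. An instance of value $1$ becomes a satisfiable game.

Suppose that lists of size at most $t$ violate no edge. Remove the added letters from the lists, and choose a uniformly random letter from each non-empty list. Every original constraint is then satisfied with probability at least $t^{-2}$. For large $N$ this exceeds $(\log N)^{-3}$.
\end{proof}

Instances of bounded size can be decided directly, so we assume throughout that $t$ is sufficiently large.

\section{Upper Bounds on $\NCTD$ and $\NCTD^+$}

We begin with the bounds against which the hardness results are measured. The first is known, already for the recursive teaching dimension \citep{DFSZ14}.

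\begin{proposition}\label{prop:halving}
A non-clashing teacher mapping of order at most $\log|\cC|$ can be found in polynomial time.
\end{proposition}

\begin{proof}
If $|\cC|=1$, use the empty sample. Otherwise split $\cC$ according to an instance $x$ on which it is not constant. Treat the two parts recursively, and add the example for $x$ to the sample of each concept in a smaller part.
\end{proof}

The second bound also applies to positive examples. It follows the familiar scheme of rounding a covering program with the Lov\'asz Local Lemma; see, e.g., \citet{Sri06}.

\begin{theorem}\label{thm:lp}
Let $m=|\cC|\ge2$. One can compute in deterministic polynomial time an integer $r$ such that
\[
\NCTD(\cC)\le r\le(\ln m+3)\,\NCTD(\cC).
\]
A non-clashing teacher mapping of order at most $r$ can be found in expected polynomial time. The same holds for $\NCTD^+$ and positive teacher mappings.
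\end{theorem}

\begin{proof}
Consider the linear program that minimizes $\kappa$ over non-negative variables $y_{C,x}$ subject to
\[
\sum_{x\in\cX}y_{C,x}\le\kappa\quad(C\in\cC),\qquad
\sum_{x\in C\triangle C'}(y_{C,x}+y_{C',x})\ge1\quad(C\ne C').
\]
In the positive case, require also $y_{C,x}=0$ for $x\notin C$. Every non-clashing mapping of the relevant kind yields a feasible solution. Hence the optimum $\kappa$ is positive and at most the parameter in question. Put $r=\lceil\kappa\Lambda\rceil$, where $\Lambda$ is a rational number between $\ln(2em)$ and $\ln m+2$. The parameter is at least $1$, so $r$ satisfies the stated upper bound.

Each concept $C$ now makes $r$ independent draws. A draw yields the example $(x,C(x))$ with probability $y_{C,x}/\kappa$, and nothing with the remaining probability. For $C\neq C'$, let $\alpha$ and $\beta$ be the sums of $y_{C,x}$ and of $y_{C',x}$ over $C\triangle C'$. The two concepts clash with probability
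\[
(1-\alpha/\kappa)^r(1-\beta/\kappa)^r\le e^{-r/\kappa}\le\frac1{2em}.
\]
This event shares random variables with at most $2m-4$ other such events. The Local Lemma states that, if each event has probability at most $p$ and shares variables with at most $D$ others, and $ep(D+1)\le1$, then some outcome avoids all events. The algorithm of \citet{MT10} finds such an outcome in expected polynomial time. The condition holds here.
\end{proof}

\section{Lower Bounds on the Probability of a Clash}\label{sec:clash}

In this section we show that two random concepts clash with probability at least $2^{-O(s)}$ whenever each is taught with $s$ examples, however large the domain is. The proof applies the rank bound for fooling sets \citep{DHS96} to a random affine subspace.

\begin{lemma}\label{lem:rank}
Let $J$ be a finite set and let $s,j\ge0$ be integers. Let $F$ and $F'$ map each $z\in\{0,1\}^J$ to subsets of $J$ of size at most $s$. Let $\Omega\subseteq\{0,1\}^J$ have density at least $2^{-j}$. For independent uniform $z,z'\in\{0,1\}^J$,
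\[
\Pr\bigl[z,z'\in\Omega\text{ and $z,z'$ agree on }F(z)\cup F'(z')\bigr]\ \ge\ 2^{-12s-4j-4}.
\]
\end{lemma}

\begin{proof}
Denote the probability by $p$. Put $\rho=4s+j+1$, $r=3\rho$ and $B=\sum_{i\le s}\binom ri$. Then $B\le\sum_{i=0}^r\binom ri4^{s-i}=4^s(5/4)^r$. Since $(25/16)^3<4$,
\begin{equation}\label{eq:B}
B^2\le16^s4^\rho=2^{r-j-1}.
\end{equation}

Let $\phi:\F_2^r\to\F_2^J$ be an affine map. Define matrices over $\F_2$, indexed by $\F_2^r\times\F_2^r$, by
\[
M(x,x')=\prod_{i\in F(\phi(x))}\bigl(1+\phi(x)_i+\phi(x')_i\bigr),\qquad
M'(x,x')=\prod_{i\in F'(\phi(x'))}\bigl(1+\phi(x)_i+\phi(x')_i\bigr).
\]
Each row of $M$ is a polynomial of degree at most $s$ in $x'$, and each column of $M'$ is such a polynomial in $x$. So both matrices have rank at most $B$, and their entrywise product $H$ has rank at most $B^2$. We have $H(x,x')=1$ exactly when $\phi(x)$ and $\phi(x')$ agree on $F(\phi(x))\cup F'(\phi(x'))$. In particular, the diagonal of $H$ consists of ones.

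Let $W=\phi^{-1}(\Omega)$, and let $Z$ count the off-diagonal ones of $H$ in $W\times W$. Deleting one index for each of them leaves an identity submatrix with at least $|W|-Z$ rows. Thus $|W|-Z\le B^2$.

Now choose $\phi$ uniformly at random. For $x\ne x'$, the vectors $\phi(x)$ and $\phi(x')$ are independent and uniform. Hence $\E|W|\ge2^{r-j}$ and $\E Z\le4^rp$. By~\eqref{eq:B}, $4^rp\ge2^{r-j-1}$, that is, $p\ge2^{-r-j-1}=2^{-12s-4j-4}$.
\end{proof}

We will combine the lemma with a projection game. A \emph{free game} consists of finite probability spaces $X,Y$ of questions, a finite set $O$ of options, and a function $h:X\times O\times Y\times O\to[0,1]$. Its \emph{minimum value} is the minimum of $\E\,h(x,f(x),y,g(y))$ over all $f:X\to O$ and $g:Y\to O$, where $x$ and $y$ are independent.

\begin{corollary}\label{cor:free}
Let $G$ be a $t$-unsatisfiable projection game with $|U|=|V|=2^t$, and let $J$ be a finite set. Consider the free game with uniform questions $(u,z)\in U\times\{0,1\}^J$ and $(v,z')\in V\times\{0,1\}^J$, whose options are the pairs $(L,F)$ with $L\subseteq\Sigma$, $|L|\le t$, $F\subseteq J$ and $|F|\le2t$. For options $(L,F)$ and $(L',F')$, let $h=1$ if $L,L'$ violate $(u,v)$ and $z,z'$ agree on $F\cup F'$, and let $h=0$ otherwise. The minimum value of this game is at least $2^{-42t-4}$.
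\end{corollary}

\begin{proof}
A pair of strategies assigns an option $(L_w(z),F_w(z))$ to every vertex $w$ and every $z$. For each fixed $z$, the lists $L_w(z)$ violate some edge. So there is one edge $(u,v)$ that is violated by $L_u(z),L_v(z)$ for at least a fraction $4^{-t}$ of all $z$.

For each such $z$, a uniformly random set $S\subseteq\Sigma$ satisfies
\begin{equation}\label{eq:sep}
\pi_{uv}(L_u(z))\cap S=\emptyset\quad\text{and}\quad L_v(z)\subseteq S
\end{equation}
with probability at least $4^{-t}$. Hence some fixed $S$ satisfies~\eqref{eq:sep} for all $z$ in a set $\Omega$ of density at least $2^{-4t}$. For any $z,z'\in\Omega$, the lists $L_u(z)$ and $L_v(z')$ violate $(u,v)$.

Apply Lemma~\ref{lem:rank} to $F_u$, $F_v$ and $\Omega$, with $s=2t$ and $j=4t$. Given that the questions involve $u$ and $v$, we get $h=1$ with probability at least $2^{-40t-4}$. The questions involve $u$ and $v$ with probability $4^{-t}$.
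\end{proof}

Our concept classes will contain only a tiny part of the cube $\{0,1\}^J$. To transfer the bound to them, we need a form of the subsampling theorem for free games and dense constraint systems \citep{AFKK03,AIM14}. Appendix~\ref{app:sampling} gives a proof, by the method of those papers, of the version we use.

\begin{lemma}\label{lem:sampling}
Consider a free game with minimum value at least $\omega$ and at most $Q$ options, where $Q\ge2$. Let $0<\eps\le1$, and let $K\ge2$ be an integer with $K\ge2\eps^{-4}\ln(2Q)\ln(KQ)$. Draw $x_1,\dots,x_K\in X$ and $y_1,\dots,y_K\in Y$ independently. With probability at least $1-2/K$, all choices of options $a_1,\dots,a_K,b_1,\dots,b_K$ satisfy
\[
\frac1{K^2}\sum_{i,j}h(x_i,a_i,y_j,b_j)\ge\omega-8\eps .
\]
\end{lemma}

\section{Complexity of Gap Problems Related to No-clash Teaching}

We first treat classes with a unit mapping, by a deterministic reduction for constant gaps and a randomized one for a logarithmic gap. We then pass to arbitrary $k$, and finally determine the approximation threshold of $\NCTD^+$.

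\subsection{Separating $\NCTD^+=1$ from $\NCTD>s$ is NP-hard}

The reduction iterates a kind of lexicographic product. Each iteration preserves unit mappings if the game is satisfiable, and forces one more example if it is far from satisfiable.

\begin{lemma}\label{lem:product}
Fix $s\ge1$. Given a projection game $G$ with $|\Sigma|>s$ and a class $\cC$ of non-empty concepts, one can construct in polynomial time a class $G\circ\cC$ of at least two non-empty concepts with the following properties.
\begin{enumerate}
\item If $G$ is satisfiable and $\cC$ has a unit mapping, then $G\circ\cC$ has a unit mapping.
\item If $G$ is $s$-unsatisfiable, $0\le j\le s$ and $\NCTD(\cC)\ge j$, then $\NCTD(G\circ\cC)\ge j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cX$ be the domain of $\cC$. Let $O$ be the set of samples of size at most $s$ over $\Sigma\times\cX$, and let $Q=|O|$. For $R\in O$, write $L(R)\subseteq\Sigma$ for the set of letters occurring in $R$, and $R^+\subseteq\Sigma\times\cX$ for the set of instances labelled $1$ in $R$.

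Choose a prime $p$ with $Q^2\le p\le2Q^2$. Let $\chi:\F_p^3\times\F_p^3\to O\times O$ be the inner product followed by a fixed surjection from $\F_p$ onto $O\times O$. We claim:
\begin{equation}\label{eq:onto}
\text{if $A,B\subseteq\F_p^3$ and $|A|,|B|\ge p^3/Q$, then $\chi(A\times B)=O\times O$.}
\end{equation}
Indeed, by Cauchy--Schwarz and Parseval, every non-trivial additive character $\psi$ of $\F_p$ satisfies $\bigl|\sum_{y\in A,\,y'\in B}\psi(\langle y,y'\rangle)\bigr|\le\sqrt{p^3|A||B|}$. This is Lindsey's lemma; see \citet{CG88}. So each value of the inner product is attained more than $|A||B|/p-\sqrt{p^3|A||B|}$ times on $A\times B$. This quantity is non-negative, because $|A|,|B|\ge p^{5/2}$.

Put $D=(U\cup V)\times\F_p^3$. For distinct $g,g'\in D$ we define a set $Z_g(g')\subseteq\Sigma\times\cX$. Suppose that $g=(u,y)$ and $g'=(v,y')$ with $u\in U$ and $v\in V$, that $\chi(y,y')=(R,R')$, and that $L(R),L(R')$ violate $(u,v)$. Then we set
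\[
Z_{g'}(g)=R^+\qquad\text{and}\qquad Z_g(g')=R'^+ .
\]
All sets $Z_g(g')$ not defined in this way are empty.

The domain of $G\circ\cC$ is $D\times\Sigma\times\cX$, and we call $\{g\}\times\Sigma\times\cX$ the \emph{block} of $g$. For each $g\in D$ and $C\in\cC$, the class contains the concept
\[
C^g=(\{g\}\times\Sigma\times C)\ \cup\ \bigcup_{g'\ne g}\{g'\}\times Z_g(g').
\]
These concepts are distinct, since $C^g$ has more than $s$ elements in the block of $g$ and at most $s$ in any other block. As $Q\le(2|\Sigma||\cX|+1)^s$, the construction takes polynomial time.

To prove statement 1, let $\lambda$ satisfy $G$, and let $(x_C,1)$ be the example for $C$ in a unit mapping. For $g=(w,y)$, teach $C^g$ by the positive example on $(g,\lambda(w),x_C)$. Two concepts with the same $g$ do not clash, since the underlying concepts of $\cC$ do not. If concepts with indices $g\ne g'$ clash, then $Z_g(g')$ and $Z_{g'}(g)$ are non-empty. So they are defined from an edge $(u,v)$ and samples $R,R'$ as above, and the clash gives $\lambda(u)\in L(R)$ and $\lambda(v)\in L(R')$. This is impossible, because $L(R),L(R')$ violate $(u,v)$.

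To prove statement 2, suppose that $T$ is a non-clashing mapping of order at most $j$ for $G\circ\cC$. For fixed $g$, the concepts $C^g$ agree outside the block of $g$. Therefore
\[
C\mapsto\{(x,l)\mid((g,a,x),l)\in T(C^g)\text{ for some }a\}
\]
is a non-clashing teacher mapping for $\cC$, and its order is at least $j$. Thus there is a concept of the form $C^g$ whose sample has $j$ examples in the block of $g$, and hence none elsewhere. Choose such a concept as the \emph{representative} of $g$, and regard its sample as an element $R_g\in O$.

For each vertex $w$, let $R_w$ be a most frequent value of $R_{(w,y)}$. It occurs for at least $p^3/Q$ vectors $y$. The lists $L(R_w)$ violate some edge $(u,v)$. By~\eqref{eq:onto}, there are $g=(u,y)$ and $g'=(v,y')$ with $R_g=R_u$, $R_{g'}=R_v$ and $\chi(y,y')=(R_u,R_v)$. Then $Z_{g'}(g)=R_g^+$, so the representative of $g'$ is consistent with the sample of the representative of $g$. The same holds with $g$ and $g'$ exchanged. The two representatives clash, a contradiction.
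\end{proof}

\begin{theorem}\label{thm:constant}
For every fixed $s\ge1$, it is NP-hard to separate classes that have a unit mapping from classes with $\NCTD>s$.
\end{theorem}

\begin{proof}
Let $G$ be a game from Proposition~\ref{prop:games} with $t\ge s$. Let $\cC_0$ consist of one non-empty concept. It has a unit mapping, and $\NCTD(\cC_0)=0$. Put $\cC_{j+1}=G\circ\cC_j$. The class $\cC_{s+1}$ can be built in polynomial time. By Lemma~\ref{lem:product}, it has a unit mapping if $G$ is satisfiable, and $\NCTD(\cC_{s+1})\ge s+1$ if $G$ is $t$-unsatisfiable.
\end{proof}

\subsection{Separating $\NCTD^+=1$ from $\NCTD=\Omega(\log|\cC|)$ is hard}

The product above gains only one example for each polynomial increase in size. A logarithmic gap requires a class that resists logarithmically many examples from foreign blocks at once.

\begin{theorem}\label{thm:log}
There is a randomized polynomial-time algorithm that maps a projection game $G$ with $|U|=|V|=|\Sigma|=2^t$, for $t$ sufficiently large, to a class $\cC$ with $|\cC|\le2^{851t}$ such that:
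\begin{enumerate}
\item If $G$ is satisfiable, then $\cC$ always has a unit mapping and at least $2^t$ concepts.
\item If $G$ is $t$-unsatisfiable, then $\NCTD(\cC)>t$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:log}. In outline, the concepts are the points of a sparse system of lines, and each concept owns a block of instances indexed by $\Sigma$. Constraints of $G$ are placed only between collinear points. They are tested by random subsets of the alphabet, as in the Set Cover reduction of \citet{LY94}. All other pairs are settled by a random orientation.

The sparsity ensures that, on most lines, every example taken from a foreign block is of one of two kinds. Either the block looks uniformly generated to all points of the line, or it is used by only one point of the line. Section~\ref{sec:clash} shows that many pairs survive the examples of the first kind. A union bound then deals with those of the second kind and with the examples from a concept's own block.

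\subsection{Both separations are hard for every $k\ge1$}

\begin{theorem}\label{thm:main}
Fix $k\ge1$.
\begin{enumerate}
\item For every fixed $s\ge k$, it is NP-hard to separate classes with $\NCTD(\cC)=\NCTD^+(\cC)=k$ from classes with $\NCTD(\cC)>s$.
\item Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm separates, among classes of size at least $2^{1000k}$, those with $\NCTD(\cC)=\NCTD^+(\cC)=k$ from those with $\NCTD(\cC)>\frac1{1000}\log|\cC|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cK$ consist of all $k$-element subsets of an $N$-element set, where $N$ is a constant with $\binom Nk>(2N+1)^{k-1}$. A non-clashing mapping is injective, and there are at most $(2N+1)^{k-1}$ samples of size less than $k$. Thus $\NCTD(\cK)\ge k$, as was also noted by \citet{KSZ19}. Teaching each concept of $\cK$ by all its elements is non-clashing.

Let $\cC$ be the class produced in Theorem~\ref{thm:constant} or Theorem~\ref{thm:log}, and form $\cC'=\cC\cup\cK$ over the disjoint union of the two domains. Then $\NCTD(\cC')\ge\max\{k,\NCTD(\cC)\}$. If $\cC$ has a unit mapping, combine it with the mapping for $\cK$. All samples are positive and non-empty, so no concept of $\cC$ clashes with a concept of $\cK$. In this case $\NCTD(\cC')=\NCTD^+(\cC')=k$. This proves statement 1.

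For statement 2, note that $|\cC'|\le2^{1000t}$ for large $t$, so $\NCTD(\cC')>t$ implies $\NCTD(\cC')>\frac1{1000}\log|\cC'|$. Reject if $|\cC'|<2^{1000k}$, and otherwise run the supposed algorithm on $\cC'$. For large $t$, this procedure accepts every satisfiable game and rejects every $t$-unsatisfiable game with probability at least $1/2$. By Proposition~\ref{prop:games}, $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:halving}, the two cases in statement 2 cannot be moved further apart by more than a constant factor. The statement also covers the search problem, since a proposed teacher mapping can be checked in polynomial time. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm finds a non-clashing mapping of order at most $\frac1{1000}\log|\cC|$ for all large classes with $\NCTD^+(\cC)=1$, even if it may use negative examples.
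\end{remark}

\subsection{Approximating $\NCTD^+$ within $(1-\eps)\ln|\cC|$ is NP-hard}

Set Cover was related to the classical teaching dimension by \citet{GK95}, and to $\NCTD^+$ by \citet{CCMR24}. In both reductions, one concept can be distinguished from the others only by a cover. The reduction of \citet{CCMR24} adds the number of sets to the optimum, and so does not preserve approximation ratios. We avoid this loss by adding instances that help the other concepts but give the distinguished one no advantage.

\begin{theorem}\label{thm:positive}
For every $\eps>0$, it is NP-hard to approximate $\NCTD^+(\cC)$ within a factor of $(1-\eps)\ln|\cC|$.
\end{theorem}

\begin{proof}
Let $\cS$ be a family of sets whose union is $Y\neq\emptyset$, and let $k$ be the least size of a subfamily covering $Y$. Put $Y'=Y\cup\{\bot\}$, where $\bot$ is a new element. Over the domain $\cS\times Y'$, define one concept for each $y\in Y'$:
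\[
C_y=\{(S,z)\mid y\notin S\setminus\{z\}\}.
\]
We show that $\cC=\{C_y\mid y\in Y'\}$ has $\NCTD^+(\cC)=k$.

Let $S_1,\dots,S_k$ cover $Y$. Teach $C_z$ by the instances $(S_1,z),\dots,(S_k,z)$, all of which belong to $C_z$. If $y\in Y\setminus\{z\}$, then $y\in S_i\setminus\{z\}$ for some $i$, so $C_y$ is inconsistent with this sample. Of any two distinct elements of $Y'$, at least one lies in $Y$. Hence the concepts are distinct and the mapping is non-clashing.

Conversely, let $T$ be a positive non-clashing mapping. The concept $C_\bot$ is the whole domain and is consistent with every positive sample. So for each $y\in Y$, the sample $T(C_\bot)$ contains an instance $(S,z)\notin C_y$, and then $y\in S$. The sets occurring in $T(C_\bot)$ therefore cover $Y$, and $|T(C_\bot)|\ge k$.

Since $|\cC|=|Y|+1$, the claim follows from Theorem~\ref{thm:ds}(b) with $\alpha=\eps/2$.
\end{proof}

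\begin{remark}
Every concept class can be represented by a family of closed neighborhoods in a split graph, by adding instances that belong to all concepts \citep{CCMR24}. This changes neither parameter, so Theorems~\ref{thm:main} and~\ref{thm:positive} hold for such families as well.
\end{remark}

\section{Conclusions}

No-clash teaching uses the fewest examples among all collusion-free models, but its savings cannot in general be realized efficiently. Unless $\mathrm{NP}=\mathrm{ZPP}$, there is no efficient way to do better than halving by more than a constant factor, even on classes that need only one example per concept. For positive examples, rounding a linear program gives the best possible approximation factor up to lower-order terms.

The main question left open is whether the logarithmic gap of Theorem~\ref{thm:main} is NP-hard under deterministic reductions; we have shown this only for constant gaps. The constant $1/1000$ has not been optimized, and we do not know the right one. We also do not know the correct dependence on $k$ for positive teaching: when $\NCTD^+(\cC)=k$ is fixed, our bounds on the order that can be achieved efficiently are $\frac1{1000}\log|\cC|$ and $k(\ln|\cC|+3)$.

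\appendix

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

Write $n=2^t$. Put $K=2^{170t}$, and choose a prime $q$ with $16tK\le q\le32tK$.

\subsection{Points and lines}

We use lines whose directions lie on the moment curve, as in the graphs of \citet{Wenger91}. Regard $I=\{1,\dots,2K\}$ as a subset of $\F_q$. The set of \emph{points} is $P=I\times\F_q^4$. For large $t$ its size satisfies
\[
m=2Kq^4\le2^{21}t^4K^5\le2^{851t}.
\]
A point $(i,y)$ is a \emph{left} point if $i\le K$, and a \emph{right} point otherwise.

For $\mu\in\F_q$, let $\delta_\mu=(1,\mu,\mu^2,\mu^3)$. Any four of these vectors are linearly independent. For $y\in\F_q^4$, the set $\{(i,y+i\delta_\mu)\mid i\in I\}$ is a \emph{line} of direction $\mu$. There are $q^5$ lines, each with $K$ left and $K$ right points. Every point lies on exactly one line of each direction. We say that two points are \emph{near} each other if they are equal or lie on a common line.

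\begin{lemma}\label{lem:lines}
Let $c\ne d$ be points. At most two lines through $c$ contain a point other than $c$ that is near $d$.
\end{lemma}

\begin{proof}
Write $y_c\in\F_q^4$ for the second component of a point $c$. Let $\ell$ be such a line, let $\mu$ be its direction, and let $c'\in\ell\setminus\{c\}$ be near $d$. If $d\in\ell$, then $y_d-y_c$ is a non-zero multiple of $\delta_\mu$. Otherwise $c'$ and $d$ lie on a line of some direction $\nu\ne\mu$, and $y_d-y_c=\alpha\delta_\mu+\beta\delta_\nu$ with $\alpha\ne0$.

In both cases, $y_d-y_c$ is a combination of at most two direction vectors in which $\delta_\mu$ has a non-zero coefficient. Such a representation is unique, since any four direction vectors are independent. So there are at most two possibilities for $\mu$.
\end{proof}

\subsection{The concept class}

The following random choices are made independently.
\begin{itemize}
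\item Each point $c$ receives a \emph{type} $w(c)$, uniform in $U$ if $c$ is a left point and uniform in $V$ if it is a right point.
\item Each unordered pair $\{c,d\}$ of distinct points receives:
\begin{itemize}
\item a uniform bit $\tau(c,d)$, with $\tau(d,c)=1-\tau(c,d)$;
\item independent uniform bits $\xi(c,d,a)$ and $\xi(d,c,a)$ for all $a\in\Sigma$;
\item a uniform subset $S_{cd}\subseteq\Sigma$.
\end{itemize}
\end{itemize}
A pair is \emph{critical} if it consists of a left point $c$ and a right point $d$ on a common line with $(w(c),w(d))\in E$. All other pairs are \emph{ordinary}.

The domain is $P\times\Sigma$, and $\{d\}\times\Sigma$ is the \emph{block} of $d$. The class $\cC$ consists of concepts $C_c$, for $c\in P$, defined as follows.
\begin{enumerate}
\item $C_c(c,a)=1$ for all $a\in\Sigma$.
\item If $\{c,d\}$ is ordinary, then $C_c(d,a)=\tau(c,d)\,\xi(c,d,a)$.
\item If $\{c,d\}$ is critical, with $c$ left and $d$ right, and $\pi=\pi_{w(c)w(d)}$, then
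\[
C_c(d,b)=1\iff b\in S_{cd},\qquad C_d(c,a)=0\iff\pi(a)\text{ is defined and lies in }S_{cd}.
\]
\end{enumerate}
The construction takes time polynomial in $n$.

Suppose that $\lambda$ satisfies $G$. Teach $C_c$ by the positive example on $(c,\lambda(w(c)))$. In an ordinary pair, one of the two concepts vanishes on the block of the other. In a critical pair with $c$ left and $d$ right, put $a=\lambda(w(c))$ and $b=\lambda(w(d))=\pi(a)$. If $b\in S_{cd}$ then $C_d(c,a)=0$, and otherwise $C_c(d,b)=0$. So in every pair, one concept is inconsistent with the sample of the other. The $m\ge2^t$ concepts are therefore distinct and have a unit mapping. This proves statement 1.

From now on, let $G$ be $t$-unsatisfiable. If $C_c=C_d$ for $c\ne d$, then each of the two concepts contains the whole block of the other. This requires the pair to be critical with $S_{cd}=\Sigma$. Hence the concepts are distinct with probability at least $1-m^22^{-n}$, which tends to $1$.

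\subsection{Most lines force a clash}

Fix a line $\ell$. Let $R$ be the set of points that are near no point of $\ell$. For $c\in\ell$, let $P_c$ be the set of points that are near $c$ but near no other point of $\ell$. The sets $\ell$, $R$ and $P_c$ ($c\in\ell$) are pairwise disjoint, and they do not depend on the random choices.

A \emph{plan} on $\ell$ assigns to each $c\in\ell$ a sample $T_c$ of size at most $t$ that uses only blocks of points in $\{c\}\cup P_c\cup R$, and whose examples in the block of $c$ are positive. We do not require $T_c$ to be consistent with $C_c$. Thus the set of plans does not depend on the random choices either.

A pair $(c,c')$, consisting of a left and a right point of $\ell$, is \emph{fatal} for a plan if
\begin{enumerate}
\item[(F1)] $C_c$ and $C_{c'}$ agree on all instances of $T_c\cup T_{c'}$ that lie in blocks of points in $R$; and
\item[(F2)] $C_{c'}$ is consistent with the remaining examples of $T_c$, and $C_c$ is consistent with the remaining examples of $T_{c'}$.
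\end{enumerate}
The line $\ell$ is \emph{good} if every plan on $\ell$ has a fatal pair.

\begin{lemma}\label{lem:good}
Each line is good with probability at least $1-3/K$.
\end{lemma}

\begin{proof}
We reveal the random choices in two stages.

\emph{First stage.} Put $J=R\times(\Sigma\cup\{*\})$. For $c\in\ell$, define $z_c\in\{0,1\}^J$ by
\[
z_c(d,*)=\tau(c,d),\qquad z_c(d,a)=\xi(c,d,a).
\]
Reveal the types of all points and the vectors $z_c$. The pairs $(w(c),z_c)$, for $c\in\ell$, are independent. They are distributed as the questions of the free game in Corollary~\ref{cor:free}, with $K$ questions on each side.

A plan determines an option $(L_c,F_c)$ for every $c\in\ell$. Here $L_c$ is the set of letters $a$ such that $(c,a)$ occurs in $T_c$. The set $F_c$ consists of $(d,a)$ and $(d,*)$ for each instance $(d,a)$ in $T_c$ with $d\in R$. Call a left--right pair $(c,c')$ \emph{exposed} if $L_c,L_{c'}$ violate $(w(c),w(c'))$ and $z_c,z_{c'}$ agree on $F_c\cup F_{c'}$. An exposed pair is critical. It satisfies (F1), because all pairs between $\ell$ and $R$ are ordinary.

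The free game has minimum value at least $\omega=2^{-42t-4}$. Its number of options is at most
\[
Q=(n+1)^t\bigl(m(n+1)+1\bigr)^{2t}=2^{O(t^2)}.
\]
Put $\eps=\omega/16$. Then $2\eps^{-4}\ln(2Q)\ln(KQ)=2^{168t}\cdot O(t^4)\le K$ for large $t$. By Lemma~\ref{lem:sampling}, with probability at least $1-2/K$, every plan has at least $\omega K^2/2$ exposed pairs. Condition on any outcome of the first stage with this property.

\emph{Second stage.} Fix a plan and an exposed pair $(c,c')$, and let $\pi=\pi_{w(c)w(c')}$. Condition (F2) holds if all of the following occur:
\begin{itemize}
\item $S_{cc'}$ contains $L_{c'}$ and is disjoint from $\pi(L_c)$.
\item For each $d\in P_c$ whose block is used by $T_c$, we have $\tau(c',d)=1$, and $\xi(c',d,a)=l$ for all examples $((d,a),l)\in T_c$.
\item The preceding condition holds with $c$ and $c'$ exchanged.
\end{itemize}
Here we use that $\{c',d\}$ is ordinary for $d\in P_c$, since $d$ is not near $c'$.

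The first event has probability at least $2^{-|L_c|-|L_{c'}|}$, because $\pi(L_c)$ and $L_{c'}$ are disjoint. In the other two, a block containing $j\ge1$ examples contributes a factor $2^{-1-j}\ge4^{-j}$. As $|T_c|+|T_{c'}|\le2t$, all three events occur together with probability at least $16^{-t}$.

These events depend only on the choices attached to the pairs $\{c,c'\}$, $\{c',d\}$ with $d\in P_c$, and $\{c,d\}$ with $d\in P_{c'}$. None of those choices was revealed in the first stage. Moreover, each of those pairs of points determines $(c,c')$, because $\ell$ and the sets $P_c$ are pairwise disjoint. So the events belonging to different exposed pairs are mutually independent. The plan therefore has no fatal pair with probability at most
\[
\exp\bigl(-16^{-t}\omega K^2/2\bigr)=\exp\bigl(-2^{124t-5}K\bigr).
\]
There are at most $(2mn+1)^{2tK}=\exp(O(t^2)K)$ plans. For large $t$, a union bound shows that some plan lacks a fatal pair with probability at most $e^{-K}\le1/K$.
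\end{proof}

\subsection{Every teacher mapping is a plan on most lines}

By Lemma~\ref{lem:good} and Markov's inequality, at least half of all lines are good with probability at least $1-6/K$. So for large $t$, with probability at least $1/2$, the concepts $C_c$ are distinct and at least half of the lines are good. Fix such an outcome, and let $T$ be any teacher mapping of order at most $t$.

Say that a point $c$ \emph{spoils} a line $\ell\ni c$ if $T(C_c)$ uses the block of a point $d\ne c$ that is near some point of $\ell\setminus\{c\}$. By Lemma~\ref{lem:lines}, each point spoils at most $2t$ lines. The number of spoiled lines is thus at most
\[
2tm=4tKq^4\le q^5/4 .
\]
Hence some good line $\ell$ is not spoiled. For each $c\in\ell$, the sample $T(C_c)$ then uses only blocks of points in $\{c\}\cup P_c\cup R$. Its examples in the block of $c$ are positive, since $C_c$ contains that block. So $T_c=T(C_c)$ is a plan on $\ell$, and it has a fatal pair $(c,c')$.

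The sample $T(C_c)$ is consistent with $C_c$. By (F1), its examples in blocks of points in $R$ are also consistent with $C_{c'}$, and by (F2) so are its other examples. Symmetrically, $T(C_{c'})$ is consistent with $C_c$. The two concepts clash. As $T$ was arbitrary, $\NCTD(\cC)>t$, which proves statement 2.\qed

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

We show that, with probability at least $1-1/K$, sampling the questions on one side lowers the minimum value by at most $4\eps$. The lemma follows by applying this twice. The second application samples $Y$ in the game whose first question is a uniform index $i\in\{1,\dots,K\}$.

Put $K_0=\lceil\eps^{-2}\ln(2Q)\rceil$. The hypothesis on $K$ gives
\begin{equation}\label{eq:K0}
K_0\ln(KQ)\le\eps^2K,\qquad\text{and in particular}\qquad K_0\le\eps K .
\end{equation}
For a sequence $\sigma=((i_1,\alpha_1),\dots,(i_{K_0},\alpha_{K_0}))$ of indices and options, define
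\[
\varphi_\sigma(y,b)=\frac1{K_0}\sum_{j=1}^{K_0}h(x_{i_j},\alpha_j,y,b).
\]
Let $g_\sigma(y)$ be the first option $b$, in a fixed order, that minimizes $\varphi_\sigma(y,b)$. Put
\[
\psi_\sigma(x)=\min_{a\in O}\E_y\,h(x,a,y,g_\sigma(y)).
\]

Fix $\sigma$ and condition on $x_{i_1},\dots,x_{i_{K_0}}$. This determines $\psi_\sigma$, and $\E_x\psi_\sigma(x)\ge\omega$ by the definition of the minimum value. Replacing the at most $K_0$ conditioned questions by fresh ones changes the average $\frac1K\sum_i\psi_\sigma(x_i)$ by at most $\eps$. So by Hoeffding's inequality,
\begin{equation}\label{eq:psi}
\frac1K\sum_{i=1}^K\psi_\sigma(x_i)\ge\omega-2\eps
\end{equation}
fails with probability at most $e^{-2\eps^2K}$. By~\eqref{eq:K0}, there are at most $(KQ)^{K_0}\le e^{\eps^2K}$ sequences $\sigma$. Thus~\eqref{eq:psi} holds for all of them, except with probability at most $e^{-\eps^2K}\le1/K$. Assume that it does.

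Let $a_1,\dots,a_K$ be arbitrary options, and put $\varphi(y,b)=\frac1K\sum_ih(x_i,a_i,y,b)$. Choose $i_1,\dots,i_{K_0}$ independently and uniformly, and set $\alpha_j=a_{i_j}$. For fixed $y$ and $b$, the value $\varphi_\sigma(y,b)$ is an average of $K_0$ independent variables in $[0,1]$ with mean $\varphi(y,b)$. Hoeffding's lemma and the usual bound on the maximum of $2Q$ sub-Gaussian variables give, for every $y$,
\[
\E_\sigma\max_b|\varphi_\sigma(y,b)-\varphi(y,b)|\le\sqrt{\frac{\ln(2Q)}{2K_0}}\le\eps .
\]
So some $\sigma$ has $\E_y\max_b|\varphi_\sigma(y,b)-\varphi(y,b)|\le\eps$. For this $\sigma$ and any $g:Y\to O$,
\begin{align*}
\E_y\,\varphi(y,g(y))
&\ge\E_y\,\varphi_\sigma(y,g(y))-\eps
\ \ge\ \E_y\,\varphi_\sigma(y,g_\sigma(y))-\eps\\
&\ge\E_y\,\varphi(y,g_\sigma(y))-2\eps
\ \ge\ \frac1K\sum_{i=1}^K\psi_\sigma(x_i)-2\eps
\ \ge\ \omega-4\eps .
\end{align*}
The sampled game therefore has minimum value at least $\omega-4\eps$.\qed

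\end{document}
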